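# A Cube-Root Staffing Law for Servers With Activity-Dependent Performance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a first-come-first-served queue with Poisson arrivals and $N$ identical non-preemptive servers that tire with work and recover with rest. Each server has a real-valued activity state, which determines the law of its next service time and decreases deterministically during rest. We assume that service times are bounded above and below, that the work–rest cycle has a smooth law that is locally monotone in the state, and that its mean length has a unique, nondegenerate interior minimum.

Let $\Delta$ be the number of servers in excess of the load. For servers without memory, a small probability of delay requires $\Delta$ of order $N^{1/2}$. We show that here the right order is $N^{1/3}$. If $\Delta=o(N^{1/3})$, almost every task waits under every stabilizing policy. If $N^{1/3}\ll\Delta\le N^{2/5}$, the smallest achievable delay probability is $\exp(-(K+o(1))\Delta^{3/2}/\sqrt N)$, with $K$ explicit. Policies that give each task to the freshest server, subject to a threshold, come arbitrarily close to this exponent. For $\Delta$ of order $N^{1/3}$ we find their limiting delay probability, a cubic analogue of the Halfin–Whitt formula.

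## I. Introduction

Human operators tire, processors heat up, and batteries run down. The performance of such a server depends on the work it has recently been given, so a scheduler must decide when to let it rest. For one server, Savla and Frazzoli [3], [4] and Lin, La and Martins [1] identified models in which the best throughput is achieved by a threshold rule: start a task only when the server's activity state is low enough.

A planner who runs a pool of these servers needs to know how many to provide so that tasks rarely wait. The natural approach is to count the required rest as part of the service time and apply square-root staffing [6], [7]. This article shows that the resulting safety margin has the wrong order. A server that rests longer than planned needs less rest after its next task, and one that is called early can rest afterwards. The pool therefore stores idle time and spends it later.

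Our system has three components.

- The **queue** holds waiting tasks and releases them in order of arrival.
- Each **server** works on one task at a time, without preemption. Its activity state at the start of a task determines the joint law of the service time and of its state at completion.
- The **scheduler** observes the whole history. It decides when the next task starts and which available server receives it.

### A. Main Problems

**P-i)** Under the best policy, how many servers beyond the load are needed to meet a target for the probability of delay or the mean queue size?

**P-ii)** Can a policy with a simple structure meet the target with that many servers?

The first problem calls for a bound that covers all policies, including those that rest servers unequally, synchronize them, or hold tasks back on purpose.

### B. Motivating Example

Consider a team of operators, each described by the dynamical queue of [3], [4]. An operator's utilization $u\in(0,1]$ obeys $\dot u=(1-u)/T_0$ during work and $\dot u=-u/T_0$ during rest. A task with random workload $\xi$ that starts at utilization $u$ takes time $\xi\mathcal S(u)$. The function $\mathcal S$ is typically U-shaped. Serving a task and then resting back to $u$ takes, on average,

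$$
T_0\,\mathbb E\log\Big(1+\frac{e^{\xi\mathcal S(u)/T_0}-1}{u}\Big).\tag{1}
$$

If this function has a smooth interior minimum, starting a task slightly early or late costs only a second-order amount of capacity. This is the source of the cube root.

### C. Preview of Results

Measure the arrival rate $\lambda$ in units of one server's best throughput, and write $N=\lambda+\beta N^{1/3}$. The following results hold for large $N$, under Assumptions A1–A3 of Section II, when $0\le N-\lambda\le N^{2/5}$.

**R-i)** Under every stabilizing policy, the delay probability is close to one when $\beta$ is small. It cannot decay faster than $e^{-(K+\varepsilon)\beta^{3/2}}$ as $\beta$ grows (Theorem 1).

**R-ii)** Freshest-server-first routing with a fixed threshold achieves the decay $e^{-(K-\varepsilon)\beta^{3/2}}$ (Theorem 2). Its delay probability has an explicit limit for each fixed $\beta>0$ (Theorem 3). The limit shows that the threshold that is best for one server achieves only half of the optimal exponent.

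Together these results give the optimal safety margin, including its leading constant when the target is strict (Corollary 1).

### D. Related Literature

The studies [1]–[4] treat a single server; see [5] for a survey. We use a continuous activity state with deterministic recovery, as in [3], [4], and random service times, as in [1], [4]. The finite-state chain of [1] is not a special case of our model, because smoothness at the optimal state is essential here.

The square-root regime was identified by Halfin and Whitt [6] and extended to general service times by Reed [8]. Many-server systems with breaks, vacations or charging periods are studied in [9]–[11]. In those models the length of a rest does not affect the next service cycle, and the staffing rule derived in [9] for the underloaded regime has square-root form. Varma, Castro and Maguluri [12] show that partially charged vehicles act as a reserve in a spatial fleet, where the exponents are governed by pickup distances. Kim and Randhawa [13] obtain a cube-root revenue loss for dynamic pricing in a queue. Their exponent, like ours, comes from balancing a quadratic cost of deviation against Brownian noise. To our knowledge, no optimal staffing law was known for pools of activity-dependent servers.

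We build on several known ideas. The balance identity (7) is a stochastic, many-server form of the rearrangement argument in [3]. Equation (11) extends Reed's equation [8] by a term for early and late starts. Lemma 2 adapts Doeblin's contraction argument, and Lemma 6 is a drift argument in the tradition of [14].

**Paper Structure:** Section II defines the model and Section III states the results. Section IV introduces a scalar auxiliary process and the lemmas about it. Section V proves the theorems, and Section VI concludes. The lemmas are proved in the appendices.

## II. Stochastic Framework

### A. Server Model

We measure the activity state so that it falls at unit rate during rest. A task that starts in state $x$ keeps the server busy for a time $S$ and leaves it in state $X'$. Given $x$, the pair $(S,X')$ has law $\mathbb P_x$, independently of the past and of future arrivals. Define

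$$
J:=S+X',\qquad \mathcal C(x):=\mathbb E_xJ-x,\qquad F_x(u):=\mathbb P_x(J\le u).
$$

Thus $\mathcal C(x)$ is the mean time needed to serve a task from state $x$ and rest back to $x$. We place the origin at the minimizer of $\mathcal C$ and choose the time unit so that $\mathcal C(0)=1$.

We assume that there are constants $0<d<1<B$ and $\kappa>0$ such that the states form an interval $(-\infty,\bar x]$ with $d\le\bar x\le B$, and the following conditions hold.

**A1 (Bounded tasks that cause fatigue).** For every $x$, almost surely,
$$
S\ge d,\qquad S+|X'|\le B,\qquad X'\ge\min(x,0)+2d .
$$

**A2 (Nondegenerate optimum).** We have $\mathcal C(x)=1+\kappa x^2+o(x^2)$ as $x\to0$, and $\inf_{|x|\ge h}\mathcal C(x)>1$ for every $h>0$.

**A3 (Local regularity).** On $[-d,d]\times\mathbb R$, the function $(x,u)\mapsto F_x(u)$ has a Lipschitz gradient and is nonincreasing in $x$.

No convexity or monotonicity is required away from the optimum.

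Let $f:=F_0'$ and $g:=-\partial_xF_x|_{x=0}$. Both are Lipschitz probability densities supported in $[2d,B]$; for $g$, note that $\int g=1+\mathcal C'(0)=1$. Our results involve the constants

$$
\sigma^2:=\mathbb E_0J^2,\qquad
\alpha:=\int u\,g(u)\,du=\tfrac12\,\partial_x\mathbb E_xJ^2\big|_{x=0},\qquad
K:=\frac{8\alpha}{3\sigma^2\sqrt\kappa}.\tag{2}
$$

**Remark 1.** In Section I-B, let $\mathcal S$ be positive and $C^2$ on $[0,1]$, and let $\xi$ have a Lipschitz density on $\mathbb R$ with compact support in $(0,\infty)$. Suppose that (1) has a unique minimizer $u^*<1$, with positive second derivative there. Put $x=T_0\log(u/u^*)$, so that
$$
J=T_0\log\big((e^{\xi\mathcal S(u)/T_0}-1+u)/u^*\big).
$$
Then A1–A3 hold after rescaling time. The monotonicity in A3 is automatic, because stationarity of (1) forces $\mathcal S'(u^*)>0$. An example is $\mathcal S(u)=1+4u^2$ with $T_0$ large.

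### B. Policies and Performance

Tasks arrive according to a Poisson process $A(t)$ of rate $\lambda$. Let $D(t)$ count the tasks started by time $t$, and let $Q:=A-D$ count those waiting. All processes are right-continuous. Initially $Q=0$ and all servers are available in state $0$.

A *policy* starts tasks in order of arrival on available servers. It may be randomized and may use the entire history $\mathcal F_t$, including the pairs $(S,X')$ of tasks already started. It is *stabilizing* if $\mathbb EQ(T)/T\to0$ as $T\to\infty$.

The *delay probability* $P_{\rm d}$ is the limit of the expected number of tasks that arrive by time $T$ and do not start on arrival, divided by $\lambda T$. The *mean queue size* $\bar Q$ is the limit of $T^{-1}\int_0^T\mathbb EQ$. Our lower bounds hold for the lower limits and our upper bounds for the upper limits.

Finally, let
$$
\Delta:=N-\lambda,\qquad \beta:=\Delta/N^{1/3}.
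$$
A stabilizing policy can exist only if $\Delta\ge0$; see (7).

## III. Main Results

Assumptions A1–A3 are in force throughout.

**Definition 1.** Given $\vartheta\in[0,1)$, set $\theta:=\vartheta\sqrt{\Delta/(\kappa N)}$. A server is *eligible* if it is available and its state is at most $\theta$. Whenever a task is waiting and some server is eligible, the *freshest-server-first* policy $\mathrm{FSF}_\vartheta$ gives the first task to an eligible server of lowest state.

**Theorem 1 (Necessity).** *For every $\varepsilon>0$ there is $c>0$ such that, for all large $N$ and all $0\le\Delta\le N^{2/5}$, every stabilizing policy satisfies*

$$
P_{\rm d}\ge c\,e^{-(K+\varepsilon)\beta^{3/2}},\qquad
\bar Q\ge c\,N^{2/3}e^{-(K+\varepsilon)\beta^{3/2}}.\tag{3}
$$

*Moreover, $P_{\rm d}\ge1-C\sqrt\beta-o(1)$ as $N\to\infty$, uniformly over these policies, where $C$ depends only on the server model.*

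**Theorem 2 (Sufficiency).** *For every $\varepsilon>0$ there are $\vartheta<1$ and $C$ such that, for all large $N$ and all $N^{1/3}\le\Delta\le N^{2/5}$, the policy $\mathrm{FSF}_\vartheta$ is stabilizing and satisfies*

$$
P_{\rm d}\le C\,e^{-(K-\varepsilon)\beta^{3/2}},\qquad
\bar Q\le C\,N^{2/3}e^{-(K-\varepsilon)\beta^{3/2}}.\tag{4}
$$

**Theorem 3 (Limiting delay probability).** *Fix $\vartheta\in[0,1)$. Let $N\to\infty$ with $\beta\to\beta_\infty\in(0,\infty)$, and put $\Gamma=\frac34K\beta_\infty^{3/2}$. Under $\mathrm{FSF}_\vartheta$,*

$$
P_{\rm d}\to\Big[1+\Gamma(1-\vartheta^2)\int_{-\infty}^{\vartheta}
\exp\Big(\Gamma\Big(\frac{u^3-\vartheta^3}{3}-(u-\vartheta)\Big)\Big)du\Big]^{-1}.\tag{5}
$$

**Corollary 1 (Cube-root staffing).** *Let $N^*(\lambda,\epsilon)$ be the least number of servers for which some stabilizing policy has $P_{\rm d}\le\epsilon$. The following hold as $\lambda\to\infty$.*

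*(a) For fixed $\epsilon\in(0,1)$, we have $N^*-\lambda=\Theta(\lambda^{1/3})$.*

*(b) If $\epsilon\to0$ and $\log(1/\epsilon)=o(\lambda^{1/10})$, then*
$$
N^*-\lambda\sim K^{-2/3}\big(\lambda\log^2(1/\epsilon)\big)^{1/3}.
$$

*(c) For fixed $h>0$, the infimum of $N-\lambda+h\bar Q$ over all $N$ and all stabilizing policies is asymptotic to $(3K)^{-2/3}(\lambda\log^2\lambda)^{1/3}$.*

*All three statements remain true if only the policies $\mathrm{FSF}_\vartheta$ are allowed.*

**Remark 2.** The choice $\vartheta=0$ is the threshold that maximizes the throughput of one server. For this choice, with $z=\Gamma^{2/3}$, the limit (5) equals
$$
\Big[1+z\int_0^\infty e^{zs-s^3/3}\,ds\Big]^{-1}.
$$
The Halfin–Whitt formula is the same expression with $s^2/2$ in place of $s^3/3$ and with $z=\Delta/\sqrt N$.

By Laplace's method, the limit for $\vartheta=0$ decays with exponent $K/2$ as $\beta_\infty\to\infty$. For strict targets, the single-server threshold therefore needs about $2^{2/3}$ times the optimal margin. A large pool does better by letting its servers start slightly more tired.

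## IV. An Auxiliary Process: The Rest Debt

**Convention:** From now on $0\le\Delta\le N^{2/5}$ and $N$ is large. The constants $c,C$ and the terms $O(\cdot)$, $o(\cdot)$ are uniform in $N$, $\Delta$, time and the policy. They may depend on the server model and on fixed parameters such as $\varepsilon$, $\vartheta$ or a lower bound on $\beta$. We use the scales
$$
\zeta:=N^{-3/7},\qquad \delta:=N^{-2/7},\qquad \ell:=\log^2N,\qquad L:=\log^3N .
$$
Errors of size $\zeta L=o(N^{-1/3})$ will be negligible.

### A. The Balance Identity

Suppose that task $j$ starts at time $t_j$ in state $x_j$, and let $J_j$ be its value of $J$. The *debt* $r_i(t)$ of server $i$ starts at $0$, falls at unit rate, and jumps from $x_j$ to $J_j$ when the server starts task $j$. It equals the activity state whenever the server is available.

Let $x^\flat:=\max(x,-B-2)$. The *loss* of a task started in state $x$ is $w(x):=\mathbb E_xJ-x^\flat-1$. By A1 and A2,

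$$
c\,(x^\flat)^2\le w(x)\le C(x^\flat)^2,\qquad w(x)\sim\kappa x^2\quad(x\to0).\tag{6}
$$

With $q:=Q/N$, define the mean debt and the cumulative loss by
$$
Z(t):=q(t)+\frac1N\sum_ir_i^\flat(t)-\frac{\sigma^2}2,
$$
$$
\Omega(t):=\frac1N\sum_{t_j\le t}w(x_j)+\frac1N\sum_i\int_0^t\mathbf 1\{r_i(s)<-B-2\}\,ds .
$$
Note that $|Z-q|\le C$. Define also the martingales
$$
M^a(t):=\frac{A(t)-\lambda t}N,\qquad
M^s(t):=\frac1N\sum_{t_j\le t}(J_j-\mathbb E_{x_j}J),\qquad M:=M^a+M^s .
$$
Adding up the jumps and the drift gives

$$
Z(t)-Z(0)=\Omega(t)-\frac\Delta Nt+M(t),\tag{7}
$$
$$
D(t)/N=t-\Omega(t)-M^s(t)+O(1).\tag{8}
$$

We write
$$
\omega(t):=\frac{\Omega(t+L)-\Omega(t)}L,\qquad \hat\omega:=\min(\omega,N^{-1/2}).
$$
A server starts at most $1+u/d$ tasks in an interval of length $u$. We use this fact without further mention. In particular, $\omega\le C$.

The idea of the proofs is as follows. If tasks are not to wait, they must start near state $Z/\alpha$ on average, which costs at least $\kappa(Z/\alpha)^2$ per unit time. By (7), $Z$ then resembles a diffusion with drift $\kappa(Z/\alpha)^2-\Delta/N$ and variance $\sigma^2/N$. These terms balance when $Z\asymp N^{-1/3}$ and $\Delta\asymp N^{1/3}$. The lemmas below make this picture precise.

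### B. Estimates Valid for Every Policy

Put $e_j:=t_j+J_j$.

**Lemma 1.** *For each $t\ge N$ there is an event $\mathcal G_t$, with $\mathbb P(\mathcal G_t^c)\le\exp(-N^{1/8})$, on which the following hold for all $s\le s'$ in $[t-N,t+N]$:*

$$
|M^a(s')-M^a(s)|+|M^s(s')-M^s(s)|\le\zeta\sqrt{1+s'-s},\tag{9}
$$
$$
\Big|\sum_{t_j\le s,\ |x_j|\le d}\big[\varphi(e_j-s)-\mathbb E_{x_j}\varphi(t_j+J-s)\big]\Big|\le CN\zeta\tag{10}
$$

*for both $\varphi(r)=\mathbf 1\{r>0\}$ and $\varphi(r)=r^+$. Moreover, at most $CN(s'-s+\zeta)$ tasks have $|x_j|\le d$ and $e_j\in[s,s']$.*

*Proof.* See Appendix A. ∎

Write $(Y*k)(s):=\int_0^BY(s-u)k(u)\,du$, and let $\operatorname{osc}_Y(s)$ be the oscillation of $Y$ on $[s-B,s]$. For $u\ge0$ let $\bar F(u):=\int_u^\infty f$ and $\bar G(u):=\int_u^\infty g$. Their integrals are $1$ and $\alpha$, respectively.

**Lemma 2.** *There are constants $T_1$, $C$ and $\rho<1$ with the following property. Let $\tilde g\in\{f,g\}$. If a bounded measurable function $Y$ satisfies $|Y-Y^+*f+Y^-*\tilde g|\le\eta$ on $(s,s+T_1]$, then*
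$$
\operatorname{osc}_Y(s+T_1)\le\rho\operatorname{osc}_Y(s)+C\eta .
$$

*Proof.* See Appendix B. ∎

**Definition 2.** An interval $[a,b]$ of length between $L/2$ and $2L$ is *quiet* if
$$
\mathcal E:=\frac1N\sum_{a<t_j\le b}(x_j^\flat)^2+\frac1N\sum_{i:\,r_i(b)\le0}r_i^\flat(b)^2\le\zeta .
$$

Let $p(s):=N^{-1}\#\{j:t_j\le s<e_j\}-1$. This quantity is positive when servers are being called early and negative when they are being called late.

**Lemma 3.** *On $\mathcal G_t$, let $[a,b]\subset[t-3N/4,t+N/2]$ be quiet. There is a function $H\ge0$ with $\int H\le\mathcal E$ such that, on $[a+3B,b)$,*

$$
q+p=q*f+p*g+O(\zeta),\tag{11}
$$
$$
Z=q*\bar F+p*\bar G+O(\zeta+H),\tag{12}
$$
$$
p^2\le C(H+\zeta^2).\tag{13}
$$

*Furthermore, with $Y:=q+p$,*

$$
\int_{a+B}^{b-d}|p|\le\frac1N\sum_{a<t_j\le b}|x_j^\flat|+C\zeta L,\tag{14}
$$
$$
\sup_{[a+\ell,b)}\operatorname{osc}_Y\le C\sqrt\zeta,\qquad
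\int_{a+\ell}^b\operatorname{osc}_Y^2\le C(\mathcal E+\zeta^2L).\tag{15}
$$

*Proof.* See Appendix C. ∎

The next lemma is the key to necessity. It shows that debt that is not held in the queue must be paid for in lost capacity.

**Lemma 4.** *On $\mathcal G_t$, let $s\in[t-3N/4,t+N/4]$ and suppose that $\omega=\omega(s)\le N^{-1/2}$. Then $[s,s+L-B-3]$ is quiet. Let $I:=[s+\ell,s+L-\ell]$. For every measurable $E\subset I$,*

$$
\frac1L\int_E|q(u)-Z(s)|\,du\le C\sqrt{\omega|E|/L}+C\zeta L.\tag{16}
$$

*There is also a number $q_*$ between $0$ and $\frac2L\int_Iq$ such that*

$$
|Z(s)-q_*|\le(\alpha+o(1))\sqrt{\omega/\kappa}+C\zeta L.\tag{17}
$$

*Proof.* See Appendix D. ∎

### C. The Debt Under Freshest-Server-First

For $\Delta>0$, introduce the normalized quantities
$$
\bar z:=\alpha\sqrt{\frac{\Delta}{\kappa N}},\qquad
U:=\frac Z{\bar z},\qquad
W:=\frac{N\hat\omega}\Delta,\qquad
\Gamma:=\frac{2\Delta\bar z}{\sigma^2}=\frac34K\beta^{3/2}.
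$$
Under $\mathrm{FSF}_\vartheta$, let $Ny(t)$ be $Q(t)$ minus the number of eligible servers. These two counts are never both positive, so $q=y^+$.

**Lemma 5.** *Fix $\vartheta\in[0,1)$ and suppose that $\beta$ is bounded away from zero. Under $\mathrm{FSF}_\vartheta$ we have $\sup_t\mathbb EZ(t)^2\le CN$, so the policy is stabilizing. On $\mathcal G_t$ we have $\omega(t)\le N^{-1/2}$ and, at time $t$,*

$$
W=(1+o(1))\min(U,\vartheta)^2+o(1),\tag{18}
$$
$$
y/\bar z=(U-\vartheta)^+-(U-\vartheta)^-/\alpha+o(1).\tag{19}
$$

*Proof.* See Appendix E. ∎

### D. Long-Run Balance

For a process $X$, write $\langle X\rangle:=T^{-1}\int_N^{N+T}\mathbb EX(t)\,dt$. Every statement about these averages holds for all sufficiently large $T$, where the required size of $T$ may depend on $N$, $\lambda$ and the policy. By (7), every stabilizing policy satisfies

$$
\langle\omega\rangle\to\Delta/N\qquad(T\to\infty).\tag{20}
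$$

**Lemma 6.** *Let $\Lambda:=\max(\Delta,N^{1/3})$. Let $v\ge1$ have a locally Lipschitz derivative, with $|v'|\le C\Lambda v$ and $|v''|\le C\Lambda^2v$ almost everywhere. If the policy is stabilizing and $v\le e^{CN^{1/10}}$, then*

$$
\Big\langle v(Z)\Big(\hat\omega-\frac\Delta N\Big)+\frac{\sigma^2}{2N}v'(Z)\Big\rangle
\le o(1)\Big\langle v(Z)\Big(\hat\omega+\frac\Lambda N\Big)\Big\rangle.\tag{21}
$$

*In the setting of Lemma 5, the absolute value of the left side obeys the same bound, and it suffices that $v(z)\le e^{CN^{1/10}}(1+|z|)$.*

*Proof.* See Appendix F. ∎

When $\beta$ is bounded away from zero, we write test functions as functions of $U$. The derivative conditions then become $|v'|\le C\Gamma v$ and $|v''|\le C\Gamma^2v$, and (21) becomes

$$
\big\langle v(U)(W-1)+v'(U)/\Gamma\big\rangle\le o(1)\big\langle v(U)(W+1)\big\rangle.\tag{22}
$$

Since $\Gamma\le CN^{1/10}$, the probability of $\mathcal G_t^c$ remains negligible after multiplication by $e^{C\Gamma}$ and by any power of $N$.

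## V. Proofs of the Main Results

### A. Proof of Theorem 1

If $Q(t)>0$, the most recent arrival is still waiting. Whether a task starts on arrival is independent of the following interarrival time. Hence $P_{\rm d}$ is at least the long-run expected fraction of time during which $Q>0$.

For (3) we may assume $\beta\ge1$. Otherwise, add servers that are never used until $\beta\in[1,3]$. This changes neither $P_{\rm d}$ nor $\bar Q$.

**Step 1: Avoiding congestion is costly.** Fix $\varepsilon\in(0,1)$. With $I=[t+\ell,t+L-\ell]$, put
$$
\bar q:=\frac1L\int_Iq,\qquad \pi:=\frac1L\,|\{s\in I:q(s)>0\}| .
$$
Call $t$ *congested* if $\bar q\ge\eta\bar z$ and $\pi\ge\eta$, where $\eta>0$ is a small constant. We claim that, on $\mathcal G_t$,

$$
t\text{ not congested}\quad\Longrightarrow\quad W\ge\min(U^2,4)-\varepsilon.\tag{23}
$$

We may suppose that $W<4$. Then $\omega=\hat\omega$, and Lemma 4 applies. Inequality (17), and (16) with $E=I\cap\{q>0\}$, give
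$$
|U|\le\sqrt W+2\bar q/\bar z+o(1),\qquad
\bar q/\bar z\le\pi|U|+C\sqrt\pi+o(1).
$$
If $t$ is not congested, it follows that $|U|\le\sqrt W+C\sqrt\eta+o(1)$. This proves (23) for small $\eta$.

**Step 2: Congestion must occur.** Apply (22) to $v=e^{\Gamma\psi}$, where
$$
\psi(u):=\int_{-\infty}^u(1+3\varepsilon-s^2)^+ds .
$$
Then $1\le v\le v_{\max}:=\exp(K(1+3\varepsilon)^{3/2}\beta^{3/2})$, and we obtain
$$
\big\langle v(U)\,[(1-o(1))W-1+\psi'(U)-o(1)]\big\rangle\le0 .
$$
The bracket is always at least $-2$. By (23), it is at least $\varepsilon$ on $\mathcal G_t$ when $t$ is not congested. Therefore
$$
\varepsilon\le3v_{\max}\big(\langle\mathbf 1\{\text{congested}\}\rangle+e^{-N^{1/8}}\big),
$$
and so $\langle\mathbf 1\{\text{congested}\}\rangle\ge\varepsilon/(4v_{\max})$.

It follows that $\langle\pi\rangle\ge c/v_{\max}$ and $N\langle\bar q\rangle\ge cN\bar z/v_{\max}$. Since $N\bar z\ge cN^{2/3}$ and $\varepsilon$ is arbitrary, letting $T\to\infty$ proves (3).

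**Step 3: Small margins.** For the last assertion we may assume $\beta\le1$. Apply (21) to $v(z)=1+\Phi(N^{1/3}z)$, where $\Phi$ is the standard normal distribution function. This gives
$$
\langle\mathbf 1\{|Z|\le N^{-1/3}\}\rangle\le C\beta+o(1).
$$
By (20),
$$
\langle\mathbf 1\{\omega>N^{-1/2}\}\rangle=o(1),\qquad N^{1/3}\langle\sqrt\omega\rangle\le\sqrt\beta+o(1).
$$
Suppose that $\mathcal G_t$ holds, $\omega\le N^{-1/2}$ and $|Z|>N^{-1/3}$. Then (16) with $E=I\cap\{q=0\}$ gives $1-\pi\le CN^{1/3}\sqrt\omega+o(1)$. Hence $\langle1-\pi\rangle\le C\sqrt\beta+o(1)$. ∎

### B. Proof of Theorem 2

The argument only needs $\beta$ to be bounded away from zero. Fix $\vartheta<1$ and $\varepsilon>0$ with $\vartheta^2<1-3\varepsilon$. Stability follows from Lemma 5. Let
$$
\psi(u):=\int_{-\infty}^u(1-3\varepsilon-s^2)^+ds .
$$
Take $v=e^{\Gamma\psi}$ on $(-\infty,\vartheta]$, and extend it beyond $\vartheta$ by its tangent line. The two-sided form of (22) gives
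$$
\big\langle v(U)\,[(1+o(1))W-1+o(1)]+v'(U)/\Gamma\big\rangle\ge0 .
$$
We split this average into three parts.

- Where $U<-\sqrt{1-3\varepsilon}$, we have $v=1$ and $v'=0$. By (20), this part contributes at most $2$.
- Where $U\ge-\sqrt{1-3\varepsilon}$ and $\mathcal G_t$ holds, we have $v'/(\Gamma v)\le1-3\varepsilon-\min(U,\vartheta)^2$. By (18), the integrand is at most $-\varepsilon v(U)$.
- The event $\mathcal G_t^c$ contributes $o(1)$, both to this average and to $\langle v(U)\rangle$. This follows from the Cauchy–Schwarz inequality and the moment bound in Lemma 5.

Consequently,

$$
\langle v(U)\rangle\le C.\tag{24}
$$

An arrival is delayed exactly when it finds no eligible server. Poisson arrivals see time averages, so $P_{\rm d}$ is the long-run value of $\langle\mathbf 1\{y\ge0\}\rangle$.

By (19), on $\mathcal G_t\cap\{y\ge0\}$ we have $U\ge\vartheta-\varepsilon$ and $q\le\bar z\,(1+(U-\vartheta)^+)$. On this event,
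$$
v(U)\ge c\,e^{\Gamma\psi(\vartheta-\varepsilon)}\big(1+(U-\vartheta)^+\big).
$$
The event $\mathcal G_t^c$ is again negligible, so (24) yields
$$
P_{\rm d}\le Ce^{-\Gamma\psi(\vartheta-\varepsilon)},\qquad
\bar Q\le CN^{2/3}\sqrt\beta\,e^{-\Gamma\psi(\vartheta-\varepsilon)}.
$$
As $\vartheta\to1$ and $\varepsilon\to0$, we have $\psi(\vartheta-\varepsilon)\to4/3$. Also $\frac43\Gamma=K\beta^{3/2}$. Absorbing $\sqrt\beta$ into the exponential proves (4). ∎

### C. Proof of Theorem 3

Let $\nu_N$ be the law of $U$ under $\langle\cdot\rangle$, for any sufficiently large $T=T(N)$. These laws are tight: (24) controls the right tail, and (18) and (20) control the left tail. Let $\nu$ be a subsequential limit.

Take a smooth, compactly supported $\phi$ with $|\phi|\le1$. Apply the two-sided form of (22) to $v=2+\phi$ and to $v=2$, subtract, and use (18). In the limit,
$$
\int\Big[\phi(u)\big(\min(u,\vartheta)^2-1\big)+\phi'(u)/\Gamma\Big]\nu(du)=0 .
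$$
Thus $\nu'=\Gamma(\min(u,\vartheta)^2-1)\nu$ in the sense of distributions. So $\nu$ has a density proportional to
$$
\exp\Big(\Gamma\int_\vartheta^u\big(\min(s,\vartheta)^2-1\big)ds\Big).
$$
The limit is therefore unique and has no atom at $\vartheta$. By (19), $P_{\rm d}\to\nu((\vartheta,\infty))$, which equals the right side of (5). ∎

### D. Proof of Corollary 1

Part (a) follows from the last assertion of Theorem 1 with small $\beta$ and from Theorem 2 with large $\beta$.

For (b), the bounds (3) and (4) show that the least admissible $\beta$ satisfies $K\beta^{3/2}\sim\log(1/\epsilon)$. The condition on $\epsilon$ keeps the corresponding $\Delta$ below $N^{2/5}$.

For (c), the choice $\beta^{3/2}=\log N/(3(K-\varepsilon))$, with $N$ rounded up, gives $\bar Q=O(N^{1/3})=o(\Delta)$ by (4). Conversely, if $\beta^{3/2}\le(1-\varepsilon)\log N/(3(K+\varepsilon))$, then (3) gives $\bar Q\ge cN^{(1+\varepsilon)/3}$, which exceeds the claimed cost. Now let $\varepsilon\to0$. ∎

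## VI. Conclusion

For servers that satisfy A1–A3, we found the optimal order of the safety margin, and its leading constant for strict delay targets and for linear costs. A pool of such servers absorbs fluctuations in demand by shifting its rest periods. The cost of a shift is quadratic, which reduces the margin from a square root to a cube root. The server model enters the answer only through $\kappa$, $\alpha$ and $\sigma^2$.

We have not determined the exact optimum over all policies for a fixed $\beta$. The range $\Delta>N^{2/5}$ and models with random recovery, such as the finite chain of [1], are also outside our results.

## Appendix A: Proof of Lemma 1

On an interval of integer length $n$, the increment of $NM^s$ is a sum of at most $CNn$ bounded martingale differences. The increment of $NM^a$ is a centered Poisson process with variance at most $Nn$. By the maximal Azuma and Bernstein inequalities, each of $M^a$ and $M^s$ moves by more than $c\zeta\sqrt n$ on the interval with probability at most $2e^{-c'N\zeta^2}$. Since $N\zeta^2=N^{1/7}$, a union bound over $O(N^2)$ intervals gives (9).

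For fixed $s$, the terms of (10) are bounded martingale differences in $j$. They vanish unless $s-B<t_j\le s$, which leaves at most $CN$ terms. The same tail bound gives (10) on a grid of mesh $\zeta$.

For the indicator, the sum in (10) is the difference between
$$
\sum_{|x_j|\le d}F_{x_j}(s-t_j)\qquad\text{and}\qquad\#\{j:|x_j|\le d,\ e_j\le s\}.
$$
The first is $CN$-Lipschitz in $s$ and the second is monotone. This extends (10) off the grid and also proves the last assertion.

For $\varphi(r)=r^+$, replace $s$ inside each term by the preceding grid point $s_0$. This changes the sum by $O(N\zeta)$. The result is a partial sum of the martingale over tasks with $s_0-B<t_j\le s_0+\zeta$, which the maximal inequality controls. ∎

## Appendix B: Proof of Lemma 2

We first show that $h:=\min(f,\tilde g)$ is not identically zero. Otherwise $\tilde g=g$, and $f$ vanishes on a component $(u_1,u_2)$ of $\{g>0\}$. For $u$ in this component, the nonnegative function $x\mapsto F_x(u)-F_x(u_1)$ vanishes at $x=0$, and so does its derivative. Then $g(u)=g(u_1)=0$, a contradiction.

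Since $h$ is continuous, some convolution power $h^{*n}$ is at least $c\in(0,1)$ on an interval of length $B+1$. Put $T_1:=(n+1)B$.

The map $Y\mapsto Y^+*f-Y^-*\tilde g$ is monotone, fixes constants, and looks back by at least $2d$. By induction in steps of length $2d$, we have $m_0\le Y\le m_1$ on $[s-B,s+T_1]$, where $m_1-m_0\le\operatorname{osc}_Y(s)+C\eta$. On $(s,s+T_1]$,
$$
m_1-Y\ge(m_1^+-Y^+)*f+(Y^--m_1^-)*\tilde g-\eta\ge(m_1-Y)*h-\eta .
$$
Similarly, $Y-m_0\ge(Y-m_0)*h-\eta$.

Iterate both inequalities $n$ times. There is a single unit interval $I_0\subset[s,s+T_1]$ such that, throughout $[s+T_1-B,s+T_1]$,
$$
m_1-Y\ge c\int_{I_0}(m_1-Y)-n\eta,\qquad
Y-m_0\ge c\int_{I_0}(Y-m_0)-n\eta .
$$
Adding the infima of the left sides gives $\operatorname{osc}_Y(s+T_1)\le(1-c)(m_1-m_0)+2n\eta$. ∎

## Appendix C: Proof of Lemma 3

Give each server with $r_i(b)\le0$ a fictitious start at time $b$ in state $r_i(b)$. Call a server *regular* if all its starts in $(a,b]$, real or fictitious, have $|x_j|\le d$. At most $N\zeta/d^2$ servers are irregular. They contribute $O(N\zeta)$ to any sum of bounded terms over the starts in a time interval of bounded length. Let $\sum^\circ$ denote summation over the starts of regular servers in $(a,b]$.

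**Early and late starts.** Put $m_j:=t_j+x_j$. This equals $e_{j'}$, where $j'$ is the previous task of the same server, or $0$ if there is none. Hence, for any function $\varphi$,

$$
\varphi(r_i(s))=\varphi(-s)+\sum_{j\text{ on }i,\ t_j\le s}\big[\varphi(e_j-s)-\varphi(m_j-s)\big].\tag{25}
$$

Define
$$
\chi_j:=\mathbf 1_{[t_j,m_j)}-\mathbf 1_{[m_j,t_j)},\qquad
H:=\frac1N{\sum}^\circ|x_j||\chi_j| .
$$
Then $\int\chi_j=x_j$ and $\int H\le\mathcal E$.

A regular server has $r_i(s)\le0$ exactly when its next start satisfies $m_j\le s<t_j$. No later start can satisfy this, because $J\ge2d$ for its tasks. So (25) with $\varphi=\mathbf 1_{(0,\infty)}$ gives

$$
p=\frac1N{\sum}^\circ\chi_j+O(\zeta)\quad\text{on }[a+B,b).\tag{26}
$$

Fictitious starts do not contribute before $b-d$, so (14) follows.

Now fix $s\in[a+3B,b)$, and consider the starts in $\sum^\circ$ with $\chi_j(s)\ne0$. Each has $|m_j-s|\le|x_j|$, and $m_j=e_{j'}$ for a task with $|x_{j'}|\le d$. By Lemma 1, at most $CN(h+\zeta)$ of them have $|x_j|\le h$. At most $NH(s)/h$ of them have $|x_j|>h$. Optimizing over $h$ proves (13).

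**The two renewal equations.** Let $k$ be either $\bar F$ or $\hat F(u):=\int_u^\infty\bar F$. In both cases $-k'$ is a probability density on $[0,B]$. Since $Q(s)+D(s)-D(s-u)=Q(s-u)+A(s)-A(s-u)$, the bound (9) gives

$$
\begin{aligned}
Q(s)+\sum_{t_j\le s}k(s-t_j)&=\int_0^B(-k'(u))\,[Q(s-u)+A(s)-A(s-u)]\,du\\
&=(Q*(-k'))(s)+N\int_0^Bk+O(N\zeta).
\end{aligned}\tag{27}
$$

By A3, $1-F_x(u)=\bar F(u)+xg(u)+O(x^2)$ for $|x|\le d$ and $u\ge0$. Using (10) and $\mathcal E\le\zeta$, we get
$$
N(1+p(s))=\sum_{t_j\le s}\bar F(s-t_j)+{\sum}^\circ x_j\,g(s-t_j)+O(N\zeta).
$$
As $g$ is Lipschitz, $x_jg(s-t_j)=(\chi_j*g)(s)+O(x_j^2)$. Add $Q(s)$ and use (26) and (27) to obtain (11).

Next apply (25) with $\varphi(r)=r^+$. Over regular servers, the terms $(m_j-s)^+$ and $r_i(s)^-$ sum to at most $NH(s)$. With (10), this gives
$$
N\Big(Z(s)+\frac{\sigma^2}2\Big)=Q(s)+\sum_{t_j\le s}\hat F(s-t_j)
+{\sum_{t_j\le s}}^{\!\circ}x_j\bar G(s-t_j)+O(N\zeta+NH(s)).
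$$
Since $\bar G$ is bounded and Lipschitz on $[0,\infty)$,
$$
x_j\bar G(s-t_j)\mathbf 1\{t_j\le s\}=(\chi_j*\bar G)(s)+O\big(x_j^2+|x_j||\chi_j(s)|\big).
$$
Now (26), (27) and $\int\hat F=\sigma^2/2$ give (12).

**Oscillation.** Rewrite (11) as

$$
Y=Y*f+p*(g-f)+O(\zeta).\tag{28}
$$

By (9) and the bound on the number of starts, $\operatorname{osc}_Y\le C$. Apply Lemma 2 with $\tilde g=f$ a total of $n=\lfloor\ell/(2T_1)\rfloor$ times. Since $\rho^n=O(\zeta)$, we find for $s\in[a+\ell,b)$ that
$$
\operatorname{osc}_Y(s)\le C\zeta+C\sum_{i=0}^{n-1}\rho^i\int_{s-(i+1)T_1-B}^{s-iT_1}|p| .
$$
By (13), $\int_{a+3B}^bp^2\le C(\mathcal E+\zeta^2L)\le C\zeta$. The Cauchy–Schwarz and Minkowski inequalities now give (15). ∎

## Appendix D: Proof of Lemma 4

Let $b=s+L-B-3$, and consider a server with $r_i(b)\le0$. Either it starts a task by time $s+L$ in a state at most $r_i(b)$, or it spends a unit of time below $-B-2$. In both cases it contributes at least $c\,r_i^\flat(b)^2/N$ to $\Omega(s+L)-\Omega(s)$. With (6), this shows that $\mathcal E\le CL\omega\le\zeta$. So $[s,b]$ is quiet.

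By (7) and (9), $Z$ varies by $O(\zeta L)$ on $[s,s+L]$. Equation (12) therefore gives, on $I$,
$$
q-Z(s)=(Y-Y*\bar F)-p+p*(\bar F-\bar G)+O(\zeta L+H).
$$
Here $|Y-Y*\bar F|\le\operatorname{osc}_Y$. By (13) and (15), the first three terms have squared $L^2(I)$ norm at most $CL(\omega+\zeta^2)$. Also $\int H\le\zeta$. The Cauchy–Schwarz inequality proves (16).

For (17), average (12) over $[s+\ell+B,s+L-\ell]$, and let $q_*$ be the average of $q*\bar F$. By (14),
$$
|Z(s)-q_*|\le\frac{\alpha+o(1)}{NL}\sum_{s<t_j\le s+L}|x_j^\flat|+C\zeta L .
$$
By (8) and (9), the sum has $(1+o(1))NL$ terms. By (6) and the Cauchy–Schwarz inequality, those with $|x_j|\le N^{-1/8}$ total at most $(1+o(1))NL\sqrt{\omega/\kappa}$. The others total at most $CN^{1/8}NL\omega=o(NL\sqrt\omega)$. ∎

## Appendix E: Proof of Lemma 5

Note that $0\le\theta\le\delta$ and that every task has $x_j\le\theta$. By A1, debts can only jump upward.

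**Step 1: Moment bound.** While $Q>0$, every eligible server starts a task at once. By A1, each server then exceeds $\theta$ after boundedly many tasks. So there is a constant $C_0$ with the following property.

> (S) Once the queue has been nonempty for a time $C_0$, and until it empties, all debts are at least $\theta$ and all tasks start in state $\theta$.

Given $t$, let $s:=\sup\{u\le t:Q(u)=0\}$. Then $Z(s)\le C$, and (S) gives
$$
\Omega(t)-\Omega(s)\le C+(\mathcal C(\theta)-1)\,\frac{A(t)-A(s)}N .
$$
Put $\tilde M:=\mathcal C(\theta)M^a+M^s$. By (7),
$$
Z(t)\le C-\gamma(t-s)+\tilde M(t)-\tilde M(s),
$$
where $\gamma:=1-\lambda\mathcal C(\theta)/N=(1-\vartheta^2+o(1))\Delta/N\ge cN^{-2/3}$.

By the exponential maximal inequality, the oscillation of $\tilde M$ on $[(t-n)^+,t]$ exceeds $z$ with probability at most $2e^{-z/2+Cn/N}$. Summing over the cases $n-1\le t-s<n$ gives $\mathbb P(Z(t)>z)\le CNe^{-z/2}$. Since $Z\ge-C$, the moment bound follows.

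In the remaining steps we work on $\mathcal G_t$.

**Step 2: $Z\ge-C\delta$ on $[t-N/2,t+N/4]$.** If $Z(s)\le-\delta$ for some $s\in[t-3N/4,t+N/4]$, then $\omega(s)\ge c\delta^2$. Indeed, either $\omega(s)>N^{-1/2}$ or (17) applies.

Given $s\in[t-N/2,t+N/4]$, let $u$ be the least nonnegative multiple of $L$ such that $Z(s-u)>-\delta$ or $u\ge N/5$. By (7) and (9),
$$
Z(s)-Z(s-u)\ge c\delta^2(u-L)-\frac{u\Delta}N-\zeta\sqrt{1+u}\ge\frac c4\delta^2u-C\delta .
$$
The last step uses $\Delta/N=o(\delta^2)$ and $\zeta^2/\delta^2=\delta$. If $Z(s-u)>-\delta$, the claim follows. If $u\ge N/5$, it follows from $Z\ge-C$ and $N\delta^2\to\infty$.

**Step 3: $y$ is nearly constant on a quiet interval.** Let $[a,b]\subset[t-N/2,t+N/4]$ be quiet, and let $s\in[a+\ell,b-\theta)$. A busy regular server has debt at least $d>\theta$. Hence

$$
Ny^-(s)=\#\{i:r_i(s)\le\theta\}+O(N\zeta).\tag{29}
$$

Since $m_j\le t_j+\theta$, identity (25) shows that
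$$
\#\{i:r_i(s)>\theta\}=\#\{j:t_j\le s,\ e_j>s+\theta\}.
$$
All but $O(N\zeta)$ of the tasks started in $(s,s+\theta]$ have $e_j>s+\theta$. With $Y=q+p$, these facts give
$$
Y(s+\theta)=y(s)+\frac{A(s+\theta)-A(s)}N+O(\zeta)=y(s)+\theta+O(\zeta).
$$
By (28), (13), (15) and the Lipschitz continuity of $f$ and $g$,
$$
|Y(s+\theta)-Y(s)|\le C\theta\Big(\operatorname{osc}_Y(s)+\int_{s-B}^s|p|\Big)+C\zeta
\le C\delta\sqrt\zeta+C\zeta=O(\zeta).
$$
Thus $p=\theta-y^-+O(\zeta)$, and (11) becomes
$$
y=y^+*f-y^-*g+O(\zeta)\quad\text{on }[a+\ell+B,b-\theta).
$$
Iterating Lemma 2 with $\tilde g=g$ gives $\operatorname{osc}_y=O(\zeta)$ on $[a+2\ell,b-\theta)$. Hence there is a number $y_0$ such that, on this interval,

$$
y=y_0+O(\zeta L),\qquad Z=y_0^++\alpha(\theta-y_0^-)+O(\zeta L).\tag{30}
$$

The second relation follows by averaging (12). Here we use that $Z$ varies by $O(\zeta L)$ on $[a,b]$, which holds by (6), (7) and (9) because only irregular servers can be below $-B-2$. Step 2 and (30) imply that $y_0^-\le C\delta$.

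**Step 4: Starting states on a quiet interval.** Suppose that a server is eligible throughout $[s,s')$, where $s\in[a+2\ell,b-\theta)$ and $s'-s\le d$. Each arrival in $(s,s')$ goes at once to a server whose state is no higher. These servers are distinct, and each had debt at most $\theta$ at time $s$. By (9) and (29),

$$
s'-s\le y_0^-+O(\zeta L)\le C\delta .\tag{31}
$$

So no server remains eligible for longer than $C\delta$. By A1, within a bounded time after $a+2\ell$ every server is resting above $\theta$ or completes a task above $\theta$. From then on it becomes eligible at state $\theta$, starts in a state at least $\theta-C\delta\ge-d$, and again finishes above $\theta$. A server that reaches $\theta$ after time $b-\theta$ keeps a nonnegative debt until $b$. Therefore

$$
r_i\ge-C\delta\quad\text{on }[a+3\ell,b)\text{ for all }i.\tag{32}
$$

Now suppose that a server rests down to $\theta$ at time $s$ and starts a task at time $s'$. Every server that is eligible at $s$ with a strictly lower state receives a task arriving in $(s,s']$. By Lemma 1, only $O(N\zeta)$ servers have debt exactly $\theta$ at time $s$. Hence $s'-s\ge y_0^--O(\zeta L)$. Together with (31), this gives

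$$
x_j=\theta-y_0^-+O(\zeta L)\quad\text{whenever }t_j\in[a+3\ell,b-1].\tag{33}
$$

**Step 5: Quiet intervals occur and persist.** Put $s_1=t-N/2$ and $s_2=t-N/4$. If $Q>0$ throughout $[s_2-2L,s_2]$, then $[s_2-L,s_2]$ is quiet by (S).

Otherwise $Z\le C$ at some time in $[s_2-2L,s_2]$. By (7) and (9), $\Omega$ grows by at most $CN^{2/5}$ between $s_1$ and that time. So some window in between has $\omega\le CN^{-3/5}$, and Lemma 4 applies to it. In both cases $[s_1,s_2]$ contains a quiet interval $[a,b]$ of length at least $L-B-3$.

Let $\tau$ be the infimum of the times after $a+3\ell$ at which some debt is below $-N^{-1/4}$. By (32), $\tau\ge b$. Suppose that $\tau\le t+N/4$. Since debts only jump upward, $\min_ir_i(\tau-)=-N^{-1/4}$. The interval $[\tau-L/2,\tau]$ has $\mathcal E\le CLN^{-1/2}$, so it is quiet. Applying (32) to it gives $\min_ir_i(\tau-)\ge-C\delta$. This is a contradiction, because $\delta=o(N^{-1/4})$.

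Hence $\tau>t+N/4$, and $[t-3\ell,t+L+1]$ is quiet. Apply (30), (32) and (33) to this interval. By (8) and (9), $(1+o(1))NL$ tasks start in $(t,t+L]$. So (6) gives
$$
\omega(t)=(\kappa+o(1))\big(\theta-y_0^-+O(\zeta L)\big)^2\le C\delta^2\le N^{-1/2}.
$$
By (30), $\alpha(\theta-y_0^-)=\min(Z(t),\alpha\theta)+O(\zeta L)$. Since $\alpha\theta=\vartheta\bar z$ and $\zeta L=o(\bar z)$, this proves (18). Relation (19) follows directly from (30). ∎

## Appendix F: Proof of Lemma 6

Let $V'=v$. Fix $t$, write $Z=Z(t)$, and put
$$
b:=L(\hat\omega(t)-\Delta/N),\qquad m:=M(t+L)-M(t).
$$
By (7), $Z(t+L)\ge Z+b+m$, with equality when $\omega(t)\le N^{-1/2}$. Up to and including (34), expectations are conditional on $\mathcal F_t$.

Taylor's formula gives
$$
V(Z+b+m)-V(Z)=v(Z)(b+m)+\tfrac12v'(Z)(b+m)^2
+O\big(v(Z)\Lambda^2|b+m|^3e^{C\Lambda|b+m|}\big).
$$
We have $\mathbb Em=0$, $|b|\le LN^{-1/2}$ and $\Lambda\le N^{2/5}$. Also $\mathbb Ee^{um}\le e^{Cu^2L/N}$ for $|u|\le N$. The remainder therefore has expectation
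$$
O\big(v(Z)\Lambda^2L^3N^{-3/2}\big)=o\big(v(Z)\Lambda L/N\big).
$$
With $h=N^{-1/20}$, the other second-order terms satisfy
$$
\Lambda(b^2+2|bm|)\le\Lambda(1+1/h)b^2+h\Lambda m^2=o(|b|)+o(\Lambda m^2).
$$

It remains to compute $\mathbb Em^2$. The martingales $M^a$ and $M^s$ are orthogonal, so
$$
N^2\,\mathbb Em^2=\lambda L+\mathbb E\sum_{t<t_j\le t+L}\operatorname{Var}_{x_j}J .
$$
By A1 and A3, $\operatorname{Var}_xJ=\sigma^2-1+O(|x^\flat|)$. By (8), the expected number of terms is $NL(1-\mathbb E\omega+o(1))$. By (6), $\sum|x_j^\flat|\le CNL\sqrt\omega$. Since $\omega\le C$, we also have $\sqrt\omega\le N^{-1/4}+CN^{1/2}\hat\omega$. Hence
$$
\mathbb Em^2=\frac LN\big(\sigma^2+o(1)+O(N^{1/2}\,\mathbb E\hat\omega)\big).
$$
Collecting terms and using $\Lambda N^{-1/2}\to0$, we obtain

$$
\frac{\mathbb E[V(Z+b+m)-V(Z)]}L
=v(Z)\Big(\mathbb E\hat\omega-\frac\Delta N\Big)+\frac{\sigma^2v'(Z)}{2N}
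+o(1)\,v(Z)\Big(\mathbb E\hat\omega+\frac\Lambda N\Big).\tag{34}
$$

If $v$ is bounded and the policy is stabilizing, then by telescoping
$$
\langle V(Z(t+L))-V(Z(t))\rangle\to0\qquad(T\to\infty).
$$
Since $V$ is increasing, averaging (34) proves (21). The boundary term is absorbed for large $T$ because $v\ge1$.

In the setting of Lemma 5, the moment bound gives the same telescoping when $v$ grows linearly. The difference $V(Z(t+L))-V(Z+b+m)$ vanishes on $\mathcal G_t$. Off this event it is at most $CLe^{CN^{1/10}}(L+|Z(t+L)|)$. By the Cauchy–Schwarz inequality and Lemma 1, its expectation is $o(1/N)$. This proves the two-sided bound. ∎
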